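# Counting One-Dimensional Bin Packings to Within $O(\log^2 n)$ Bins

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

Let $Z(B)$ be the number of ways to pack $n$ given pieces into $B$ numbered bins of unit capacity. Karmarkar and Karp showed how to locate, to within $O(\log^2 n)$, the point at which $Z(B)$ becomes positive. We show that the rest of this function can be located just as accurately.

There is a deterministic polynomial-time algorithm which, for $B\le n$, produces a number between $Z(B)$ and $Z(B+O(\log^2 n))$. Nothing is assumed about the sizes or about the number of pieces in a bin. The number comes from a convex program which refines the fractional bin-packing problem, and we prove that this program counts packings correctly up to a shift of $O(\log^2 n)$ in the number of bins. It follows that the number of partitions of the pieces into sets that fit in a bin can be estimated in polynomial time within a factor $\exp(O(\log^3 n))$.

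## 2. Introduction

An instance $I$ consists of $n$ distinguishable pieces with rational sizes $1\ge s_1\ge\cdots\ge s_n>0$. A *packing into $B$ bins* is a map from the pieces to $\{1,\dots,B\}$ under which every bin receives total size at most 1. Let $Z(B)$ be the number of such maps. Then $OPT(I)$ is the least $B$ with $Z(B)>0$, and $Z(B)/B^n$ is the probability that no bin overflows when the pieces are thrown in at random.

Past work has concentrated on $OPT(I)$. Fernandez de la Vega and Lueker [7] gave an asymptotic approximation scheme. Karmarkar and Karp [11] rounded a linear program, of value $LIN(I)$, with additive error $O(\log^2 OPT(I))$, and Hoberg and Rothvoss [10] reduced the error to $O(\log OPT(I))$. It was recently shown that every constant additive error is NP-hard to achieve [14], and that $OPT(I)-LIN(I)$ can be of order $\sqrt{\log n/\log\log n}$ [16].

We ask whether the few extra bins that make it possible to find a packing also make it possible to count the packings. Some concession is needed, since it is NP-hard to tell whether $Z(B)=0$. We have not found this question in the literature. The polynomial-time schemes for counting knapsack solutions [6, 8, 18] handle a fixed number of constraints. The closest results estimate the number of perfect matchings of a hypergraph, with edges of fixed cardinality, from the entropy of a fractional matching. Barvinok and Samorodnitsky [3] obtain a polynomial factor for complete hypergraphs whose weights lie within a constant ratio of one another. Kwan, Safavi and Wang [12], extending Cuckler and Kahn [5], obtain a factor $e^{o(n)}$ when the minimum degree exceeds the Dirac threshold by a fixed margin. The sets that fit in a bin need satisfy none of these hypotheses.

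Our estimate is the value $\Phi(B)$ of a convex program defined in Section 3. The results are these.

(1) There is a deterministic polynomial-time algorithm which, given $I$ and $B\le n$, produces a number $COUNT(I,B)$ with
$$Z(B)\le COUNT(I,B)\le Z(B+O(\log^2 n)).$$

(2) There is a $k=O(\log^2 n)$ such that, for all sufficiently large $n$, all $I$ and all $B\le 2n$,
$$\Phi(B-k)\le \ln Z(B)\le \Phi(B+k).$$

(3) If $B=OPT(I)+D\le n$ and $D\ge 4k$, the algorithm determines $\ln Z(B)$ itself within a factor $1+O(\log^2 n/D)$.

(4) The number of partitions of the pieces into sets of size at most 1 can be estimated within a factor $\exp(O(\log^3 n))$ in deterministic polynomial time.

The main new technique is *price grouping*. Linear and geometric grouping [7, 11] shift the pieces along the order of their sizes. We perform the shift in a coordinate supplied by the optimal prices of the convex program. The number of groups is then at most $O(\log n)$ times the amount by which one more bin increases $\Phi$. We round with a loss of only $O(\log n)$ in entropy per group, so $O(\log^2 n)$ bins pay for the loss.

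Several ingredients are borrowed. The form of $\Phi$ is that of Gurvits's capacity bound [9]. Our selection of patterns combines iterated rounding [4, 11], variance control as in Bansal [2], and the idea from necklace splitting [1] that a fair share can consist of few intervals. The free bins of Section 4 act as absorbers in the spirit of [17]. The upper bound uses Radhakrishnan's entropy method [15] with the random times of Linial and Luria [13].

The shift in (1) cannot be made constant unless P = NP, by [14]. The shift in (2) must be $\Omega(\sqrt{\log n/\log\log n})$, by [16] and Lemma 1 below. We do not know whether $O(\log n)$ suffices, and we do not improve the bound of [10] for finding one packing. The execution time of our algorithm is a polynomial of high degree.

## 3. Fractional Counting

A *configuration* is a vector $a$ of $n$ nonnegative integers with $s\cdot a\le1$. As in [11], $LIN=LIN(I)$ is the least total weight of a nonnegative combination of configurations that covers every piece once. For $x>0$ and $r\le 1$ put
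$$G_r(x)=\sum_{s\cdot a\le r}\ \prod_i\frac{x_i^{a_i}}{a_i!},$$
so that $G_r=0$ for $r<0$. The *fractional counting problem* is to find
$$\Phi(B)=\inf_{x>0}\Big[B\ln G_1(x)-\sum_i\ln x_i\Big]-n .$$
The bracket is convex in the variables $\ln x_i$. The function $\Phi$ is concave and nondecreasing.

**Example** If every piece has size 1, then $G_1(x)=1+\sum x_i$. For $B>n$ we get $\Phi(B)=B\ln B-(B-n)\ln(B-n)-n$, which is Stirling's approximation to $\ln Z(B)=\ln\big(B!/(B-n)!\big)$.

**Lemma 1** If $B<LIN$ then $\Phi(B)=-\infty$. If $B>LIN$ the infimum is attained. If $B\ge LIN+1$ then $-n-n\ln n\le\Phi(B)\le n\ln B$.

**Proof** By duality there is a $u\ge0$ with $\sum u_i=LIN$ and $u\cdot a\le1$ for every configuration. Taking $x_i=e^{tu_i}$ with $t\to\infty$ proves the first claim. If $B>LIN$, then $(1/B,\dots,1/B)$ is interior to the convex hull of the configurations. The bracket therefore tends to infinity with $\|\ln x\|$, which proves the second.

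For the upper bound take $x_i=1/B$. For the lower bound, delete the pieces of size at most $1/n$ from an optimal fractional packing and give them one bin of their own. After deleting excess pieces and adding empty bins, we have a probability distribution on configurations, all with entries at most $n$, whose mean is $(1/B,\dots,1/B)$. Average the inequality $\ln G_1(x)\ge\sum_i a_i(\ln x_i-\ln n)$ over it. ∎

From here through Theorem 3, $n$ is sufficiently large and $B$ is an integer with $LIN+2\le B\le3n$. All implied constants are absolute. Let $x$ attain $\Phi(B)$, and call $x_i$ the *price* of piece $i$. Write
$$G_r=G_r(x),\qquad G=G_1,\qquad \lambda=1+\ln G,\qquad \Gamma=\lambda\ln^2n .$$
Differentiating the bracket gives
$$x_i\,G_{1-s_i}/G=1/B. \tag{i}$$
Hence $x_1\ge\cdots\ge x_n$ and $1\le Bx_i\le G$. Using the same $x$ with $d$ fewer bins gives
$$\Phi(B-d)\le\Phi(B)-d\ln G. \tag{ii}$$
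By (ii) and Lemma 2(b) below, an error of $O(\Gamma)$ in $\ln Z$ can be paid for with $O(\log^2n)$ bins.

Represent piece $i$ by the interval $(i-1,i]$, and regard $s$ and $x$ as step functions on $(0,n]$. A *load* is a finite set $a\subset(0,n]$, and its size is $\sum_{t\in a}s(t)$. Let $\mu_r$ be the law of a Poisson process of intensity $x(t)$, conditioned to have size at most $r$. Its normalizing constant is $G_r$. Singling out one point of the load gives, for $F\ge 0$,
$$E_{\mu_r}\sum_{t\in a}F(t,a\setminus t)=\int_0^n x(t)\,\frac{G_{r-s(t)}}{G_r}\,E_{\mu_{r-s(t)}}F(t,a)\,dt. \tag{iii}$$
In particular $\mu=\mu_1$ has constant intensity $1/B$. Define
$$\omega(t)=s(t)+\frac1\lambda,\qquad Y(t)=1+\int_t^n\omega x,\qquad \kappa=\int_0^n\frac xY .$$
The *weight* of a load is $\sum_{t\in a}\omega(t)$.

**Lemma 2**

(a) Let $0\le r\le1$ and $0<\tau\le1$, and draw $a$ from $\mu_r$ with $x$ replaced by $\tau x$. Then $Ez^{|a|}\le G^{z-1}$ for every integer $z\ge2$, the expected weight is at most 3, and the intensity at $t$ is at most $4x(t)/Y(t)$.

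(b) $1/6\le\ln G=O(n\log n)$. In particular $\lambda\le7\ln G$.

(c) $\ln Y(t)\le4\lambda\omega(t)$, and $\kappa=O(\lambda\log n)$.

**Proof** (a) Every part of a load that fits also fits, so the multinomial theorem gives $G_r(z\tau x)\le G_r(\tau x)^z$. This proves the first claim. With $z=2$, Jensen's inequality gives $E|a|\le2\ln G$, and the second claim follows. By (iii) the intensity is $x(t)p(t)$, where $p\le1$ is nondecreasing. Therefore $p(t)(Y(t)-1)\le\int\omega xp\le3$.

(b) Under $\mu$ we have $1/3\le n/B=E|a|\le2\ln G$. The upper bound follows from Lemma 1 and (ii) with $d=1$.

(c) Put $\omega=\omega(t)$, $q=\max(1,\lfloor1/\omega\rfloor)$ and $X=\int_t^nx$. Any $q$ points to the right of $t$ fit in a bin, so $G\ge(X/q)^q$. Since $1/2\le q\omega\le2$ and $\lambda\omega\ge1$,
$$Y(t)\le1+\omega X\le1+2e^{2\lambda\omega}\le e^{4\lambda\omega}.$$
Thus $1/\omega\le5\lambda/(1+\ln Y)$. As $x/Y=-(\ln Y)'/\omega$, we get $\kappa\le5\lambda\ln(1+8\lambda)$. ∎

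**Theorem 1** There is a deterministic polynomial-time algorithm which, given $I$ with $n$ sufficiently large and an integer $B$ with $LIN+2\le B\le3n$, computes $\Phi(B)$ with additive error at most 1.

We prove this in Section 6.

## 4. Grouping and Rounding

This section converts the fractional solution $\mu$ into many packings.

### Price Grouping

Let $\eta=1/130$. Cut $(0,n]$ at integers into $O(\lambda)$ *classes*, in each of which $x$ varies by a factor of at most $1+\eta$ and $\omega$ by a factor of at most 2. This is possible because $x_1/x_n\le G$ and $1/\lambda\le\omega<2$.

Divide each class $(b,b']$, with largest price $x^*$, into *groups*, working from right to left. The group whose right end is $t$ has length
$$\min\{\eta Y(t)/x^*,\ \ 1+b'-t,\ \ t-b\}.$$
Number the groups $1,\dots,m$ from left to right. Group $g$ is the interval $(t_{g-1},t_g]$, of length $w_g$.

**Lemma 3** We have $m=O(\lambda\log n)$. Under any $\mu_r$, the expected number of points in a group is at most $4\eta$. If $g$ is the rightmost group of its class then $w_g\le1$, and otherwise $w_g\le2w_{g+1}$.

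**Proof** By construction $\int_gx\le\eta Y(t_g)$. With Lemma 2(a) this gives the second claim. It also gives $Y(t_{g-1})\le(1+2\eta)Y(t_g)$. So the first two terms of the minimum at most double from one group to the next, which gives the third claim. A group determined by the first term contributes at least $\eta/2$ to $\kappa$, and each class has $O(\log n)$ other groups. ∎

The *ceiling* $\hat s_g$ is the largest size in groups $g-1$ and $g$ if these lie in one class. Otherwise it is the largest size in $g$. The *pattern* $c$ of a load lists its number of points $c(g)$ in each group, and we say that $c$ has $c(g)$ *slots* in group $g$. A pattern is *free* if $\sum_gc(g)\hat s_g\le1$, and *tight* otherwise.

Under $\mu$, let $\varphi(t)/B$ be the intensity of the points belonging to loads with free patterns. Put $\theta=1-\varphi$.

**Lemma 4** Within each group $\varphi$ is proportional to $x$. Everywhere $0\le\theta\le1/10$.

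**Proof** Define $\hat G_r$ like $G_r$, but give each point the ceiling of its group as its size. For $t$ in group $g$ we have $\varphi(t)=Bx(t)\hat G_{1-\hat s_g}/G$. This proves the first claim.

Use the coordinate $\xi(t)=\int_t^nx$. In this coordinate the Poisson process has intensity 1, sizes are nondecreasing, and $dY/d\xi=\omega$. Consider the shift
$$T(\xi)=\xi+3\eta Y(\xi),$$
on those $\xi$ for which $T(\xi)<\xi(0)$. Its image is $[3\eta,\xi(0))$, and its derivative is at most $1+3\eta\,\omega(T(\xi))$.

Groups $g$ and $g-1$ together have $\xi$-length at most $3\eta Y(t_g)$. Hence the size at $T(\xi)$ is at least the ceiling at $\xi$. Count in $\hat G_r$ only the loads whose images have size at most $r$, and change variables. This gives
$$\frac{\hat G_r}{G_r}\ge E_{\mu_r}\Big[\mathbf 1\{\text{no point has }\xi<3\eta\}\prod_{t\in a}\frac1{1+3\eta\omega(t)}\Big]\ge1-3\eta-9\eta .$$
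Now $\hat s_g=s_i$ for some piece $i$ in the class of $g$. By (i), $\varphi(t)\ge(1-12\eta)x(t)/x_i\ge1-13\eta$. ∎

We need some second moments. For a tight pattern $c$, let $\rho_c$ be the intensity of $\mu$ conditioned on $c$. For a free pattern put $\rho_c=0$. The vector
$$v(c)=\Big(\rho_c-\frac\theta B,\ \Big(\frac{c(g)-w_g/B}{\sqrt{w_g}}\Big)_{g\le m}\Big)\in L^2(0,n]\oplus\mathbf R^m$$
has mean zero under $\mu$.

For a load, let $\nu_{g,l}$ be the number of its points in group $g$ within distance $2l$ of $t_g$. Let $\nu^*$ be the number of its pairs of points at distance at most 2. Put
$$h(c)=E_\mu\Big[\nu^*\ln n+\sum_g\sum_{l=1}^{n^2}\frac{\nu_{g,l}^2}{l^2}\ \Big|\ c\Big].$$

**Lemma 5** $B\,E\|v(c)\|^2\le4m$ and $B\,Eh(c)=O(\Gamma)$.

**Proof** Let $J$ be a subinterval of a group. By (iii) and Lemma 3, the number of points in $J$ has second moment at most $2|J|/B$. By (iii) and Lemma 2(a), $E\nu^*\le16\kappa/B$. These two facts bound $Eh$ and the last $m$ coordinates of $v$.

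For $t$ in group $g$, let $c^-$ be $c$ with one slot of that group removed. Since $G_r\mu_r(c^-)$ is nondecreasing in $r$, (iii) and (i) give
$$\mu(c)\rho_c(t)\le x(t)\frac{G_{1-s(t)}}G\,\mu_{1-s(t)}(c^-)\le\frac{1+\eta}B\,\mu_{1-s(t_g)}(c^-).$$
Also $\int_g\rho_c\le c^-(g)+1$. Summing over $c$, we get $E\int_g\rho_c^2\le(1+\eta)(1+4\eta)/B\le2/B$. ∎

### Selection of Patterns

Let $\mathbf c=(c_1,\dots,c_B)$ assign a pattern to each bin. Let $f_g$ and $u_g$ be the numbers of slots in group $g$ belonging to free bins and to tight bins respectively. Put
$$n_g=f_g+u_g,\qquad N_g=n_1+\dots+n_g,\qquad \rho=\sum_\beta\rho_{c_\beta}.$$
For a large constant $C$, let $K=C\ln n$ and $\Delta_g=K/\omega(t_g)$. Call $\mathbf c$ *balanced* if the following hold.

(B1) For every $g$, the numbers $\sum_{g'\le g}f_{g'}$, $\sum_{g'\le g}u_{g'}$ and $N_g$ lie within $\Delta_g$ of $\int_0^{t_g}\varphi$, $\int_0^{t_g}\theta$ and $t_g$ respectively.

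(B2) $\ \|\rho-\theta\|^2+\sum_g(n_g-w_g)^2/w_g+\sum_\beta h(c_\beta)\le C\Gamma$.

**Lemma 6** A sequence of $B$ patterns drawn independently from $\mu$ is balanced with probability at least $e^{-O(\Gamma)}$.

**Proof** Draw a pool of $M$ independent patterns, where $M$ is a power of 2 between $n^{10}$ and $2n^{10}$. We shall select $B$ of them. The selection will be balanced with probability at least $1/2$, and its set of positions will belong to a fixed family of $e^{O(m\log n)}$ sets. A union bound over that family then proves the lemma.

*Moves.* Give every position the value $B/M$. A *block* is a dyadic interval of positions, all having the same value. It is *active* if that value is neither 0 nor 1. Let $V_b$ be the sum of $v$ over block $b$.

Suppose there are $N\geq 1$ active blocks, and at most $N/2$ linear functions of their values are to be preserved. The Gram matrix of the normalized nonzero $V_b$ has trace at most $N$, so fewer than $N/2$ of its eigenvalues exceed 2. Hence some direction $d\ne0$ preserves the given functions and satisfies
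$$\Big\|\sum d_bV_b\Big\|^2\le2\sum d_b^2\|V_b\|^2 .$$
A *move* follows $d$ or $-d$ until a block becomes inactive. The two probabilities are chosen to make the expected change zero. Every move will preserve the sum $B$ of the values of all positions.

*First stage.* Begin with the whole pool as one block. While at least $4m+2$ blocks are active, make moves which also preserve every $f_g$ and $u_g$, counting each pattern according to its value. Then halve the active blocks and repeat. Stop when fewer than $4m+2$ single positions remain active.

*Second stage.* This proceeds in phases. Let $\Omega$ be the largest of 1 and the numbers $\sum_g\omega(t_g)c(g)$, for $c$ in the pool. Suppose a phase begins with $N$ active positions. Let $S_g$ be the sum over these positions of $\sum_{g'\le g}\omega(t_{g'})c(g')$. Mark $g$ if $\lfloor S_g/16\Omega\rfloor>\lfloor S_{g-1}/16\Omega\rfloor$. There are at most $N/16$ marks.

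Make moves which preserve the first two sums in (B1) at every marked $g$, until fewer than $N/2$ positions are active. For $N\ge16$ this is possible because $1+N/8\le N/4$. For $N<16$ there is only one function to preserve, and since $B$ is an integer there is never exactly one active position. After $O(\log m)$ phases, exactly $B$ positions have value 1 and the rest have value 0.

*The family of outcomes.* For each block length, at most $8m+4$ blocks are active when that length is reached. Record whether each of them ends at 0, ends at 1 or is halved. These records determine the selected positions, and there are $e^{O(m\log n)}$ possible records.

*Condition (B2).* Given the pool, each value is a martingale in $[0,1]$ with mean $B/M$. So its squared increments have total expectation at most $B/M$. The sum of $v$ over the selected patterns therefore has expected squared norm at most
$$\frac{B^2}{M}E\|v\|^2+\frac{2B}M\sum_{b\text{ dyadic}}E\|V_b\|^2=O(\log M)\,B\,E\|v\|^2=O(\Gamma).$$
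This squared norm is the sum of the first two terms of (B2). The third term has mean $B\,Eh=O(\Gamma)$. By Markov's inequality, (B2) holds with probability at least $0.9$.

*Condition (B1).* Lemma 2(a) gives $E|a|^2=O(\lambda^2)$. By Chebyshev's inequality, with probability at least $0.9$ all the sums in (B1) begin within 1 of their targets. The first stage preserves them. In a phase, the active patterns have fewer than $16\Omega/\omega(t_g)$ slots in the groups up to $g$ that follow the last mark at or before $g$. So the phase changes the sums at $g$ by less than this amount.

It remains to show that $\Omega\log m=O(\log n)$ with probability at least $0.9$. By Lemma 2(a), with that probability no pattern in the pool has more than $R=(z\lambda+\ln10M)/\ln z$ slots, and then $\Omega\le1+R/\lambda$. If $\lambda\ge\sqrt{\ln n}$, take $z=2$; then $R=O(\lambda+\log n)$ and $\log m=O(\log\lambda)$. Otherwise take $z=\lceil\sqrt{\ln n}\rceil$; then $R=O(\log n/\log\log n)$ and $\log m=O(\log\log n)$. In both cases $R\log m=O(\lambda\log n)$. ∎

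### Seating the Slots

Fix a balanced $\mathbf c$ of positive probability. Divide group $g$ into $n_g$ equal *cells*, and number all the cells $1,\dots,n'$ from left to right. By (B1), $|n'-n|\le K\lambda$, so $n'\le n^2$. Let $X_j$ be the integral of $x$ over cell $j$. Let $\varphi_j$ and $\theta_j$ be the averages of $\varphi$ and $\theta$ over that cell.

For a tight bin $\beta$, draw a load from $\mu$ conditioned on $c_\beta$, and let $a_{\beta j}$ be its number of points in cell $j$. Let $P$ be the law of the matrix $(a_{\beta j})$ when the rows are independent. We generate a matrix $A$ with the same row laws but few collisions, one column at a time.

Condition the law of row $\beta$ on its entries before column $j$. Let $p_{\beta j}$ be the resulting probability that $a_{\beta j}>0$, and let $\Lambda_{\beta j}$ be the resulting mean of $a_{\beta j}$. Write $p_j$ and $\Lambda_j$ for their sums over the tight bins.

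*Case 1:* $\Lambda_j\le1/2$. Choose at most one bin, taking $\beta$ with probability $p_{\beta j}$. Draw its entry conditioned to be positive, and set the other entries to zero.

*Case 2:* $\Lambda_j>1/2$. Draw the entries independently.

In either case each entry has its correct conditional law. Hence $E\Lambda_j$ is the integral $\alpha_j$ of $\rho$ over cell $j$, and the $\alpha_j$ in group $g$ sum to $u_g$. The losses at cell $j$ will be charged to
$$L_j=\min\{1+\Lambda_j,\ \ (\Lambda_j-\theta_j)^2+(\Lambda_j-p_j)\ln n+n^{-2}\}.$$
Since $\theta_j\le1/10$,
$$\Lambda_j>1/4\quad\text{implies}\quad1+\Lambda_j=O(L_j). \tag{iv}$$

**Lemma 7** $\sum_jEL_j=O(\Gamma)$.

**Proof** A group with $n_g<w_g/2$ contributes at most $2n_g\le4(n_g-w_g)^2/w_g$, which is covered by (B2). Consider the other groups, whose cells have length at most 2.

First, $E(\Lambda_j-p_j)=\sum_\beta E(a_{\beta j}-1)^+$. The terms $(\Lambda_j-p_j)\ln n$ therefore contribute at most $\sum h(c_\beta)$.

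Second, $\alpha_j-\theta_j=\int_j(\rho-\theta)+\theta_j(w_g/n_g-1)$. By Cauchy–Schwarz and (B2), $\sum(\alpha_j-\theta_j)^2=O(\Gamma)$.

It remains to bound $\sum\mathrm{Var}\,\Lambda_j$. When an earlier column is revealed, the conditional mean of $a_{\beta j}$ changes by some $d_\beta$ of mean zero. In Case 2 these changes are independent. In Case 1, let $z_\beta$ be the value of $d_\beta$ when bin $\beta$ is not chosen. Then $z_\beta^2\le2Ed_\beta^2$. For $\beta\ne\gamma$ we have $(d_\beta-z_\beta)(d_\gamma-z_\gamma)=0$, and so $Ed_\beta d_\gamma=-z_\beta z_\gamma$. In both cases it follows that $E(\sum d_\beta)^2\le3\sum Ed_\beta^2$. Summing over the earlier columns,
$$\mathrm{Var}\,\Lambda_j\le3\sum_\beta E\Lambda_{\beta j}^2 .$$

Suppose $j$ is the $l$th cell from the right end of group $g$. The pattern and the earlier entries determine how many points of bin $\beta$ lie in these last $l$ cells, and that number is at most $\nu_{g,l}$. Given all the other points, each of them has a density on these cells equal to $x$ times a nondecreasing function. It therefore lies in cell $j$ with probability at most $2/l$. Thus $\Lambda_{\beta j}\le2\nu_{g,l}/l$, and $\sum_j\mathrm{Var}\,\Lambda_j\le12\sum h(c_\beta)$. ∎

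Call group $g$ *long* if $w_g\ge20\Delta_g$. By Lemma 3, group $g+1$ then lies in the same class, with $w_{g+1}\ge w_g/2\ge10\Delta_g$ and $\Delta_{g+1}\le2\Delta_g$. From (B1) and Lemma 4,
$$f_{g+1}\ge0.6\,w_{g+1}\ge\max(u_g,u_{g+1})\qquad(g\text{ long}). \tag{v}$$

We now put exactly one slot in each cell.

1. Place $a_{\beta j}$ slots of each tight bin $\beta$ in cell $j$. In each occupied cell, one slot with the least bin number stays *seated*. The other $e_j$ slots are *surplus*; put $e_j=0$ for an unoccupied cell. Let $e(g)$ be the number of surplus slots in group $g$.
2. Among the $f_g+e(g)$ unoccupied cells of group $g$, choose $e(g)$ that span the shortest interval. Call them *holes*. Move the surplus slots of the group into the holes, in order of cell and bin.
3. Fill the remaining $f_g$ cells of each group with its slots from free bins. Slots of one bin are not distinguished. The arrangement $\pi$ is chosen uniformly at random.
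4. For each long $g$, choose $e(g)$ of the cells of group $g+1$ filled in Step 3, again spanning the shortest interval. Exchange their slots, in order, with those in the holes of $g$.

Step 4 is possible by (v), and its exchanges involve disjoint cells. Reading the bin numbers from left to right gives a word $W$ of length $n'$.

Now draw $\mathbf c$ itself from the product law $\mu^B$ conditioned on being balanced. Let $H$ denote Shannon entropy.

**Lemma 8** $H(\mathbf c,A,\pi)\ge\Phi(B)-O(\Gamma)$.

**Proof** By Lemma 6, $H(\mathbf c)\ge-E\ln\mu^B(\mathbf c)-O(\Gamma)$. So it suffices to fix $\mathbf c$ and prove
$$H(A,\pi)\ge\Phi(B)+\ln\mu^B(\mathbf c)-O(\Gamma).$$

Let $D_j$ be the relative entropy of the law of column $j$ with respect to its law under $P$, both given the earlier columns. A row has probability at most $\prod_jX_j^{a_{\beta j}}/(G\mu(c_\beta))$. Hence
$$H(A)\ge\sum_{\beta\text{ tight}}\ln(G\mu(c_\beta))-\sum_j\alpha_j\ln X_j-\sum_jED_j .$$

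Put $X(g)=\int_gx$. For a free pattern, $G\mu(c)=\prod_gX(g)^{c(g)}/c(g)!$. The number of arrangements $\pi$ is therefore
$$\prod_{\beta\text{ free}}G\mu(c_\beta)\cdot\prod_g\frac{f_g!}{X(g)^{f_g}} .$$
Apply $f!\ge F^fe^{-F}$ with $F=\sum_{j\in g}\varphi_j$. By Lemma 4, $F/X(g)=\varphi_j/X_j$ for every cell $j$ of group $g$. Also $f_g=\sum_{j\in g}(1-\alpha_j)$. We obtain
$$H(A,\pi)\ge B\ln G+\ln\mu^B(\mathbf c)-\sum_j\ln X_j+\sum_jE\big[(1-\Lambda_j)\ln\varphi_j-\varphi_j-D_j\big]. \tag{vi}$$

*The last sum in (vi).* In Case 2, $D_j=0$ and the bracket is at least $-2$. In Case 1, writing $\psi=1-p_j$, we have
$$D_j=\psi\ln\psi-\sum_\beta(1-p_{\beta j})\ln(1-p_{\beta j})\le\psi\ln\psi+1-\psi .$$
Since $1-\Lambda_j\le\psi$ and $\varphi_j\le1$, the bracket is at least
$$-1-\Big(\psi\ln\frac\psi{\varphi_j}-\psi+\varphi_j\Big)\ge-1-\frac{(p_j-\theta_j)^2}{\varphi_j}.$$
In both cases it is at least $-1-O(L_j)$, using (iv) in Case 2. By Lemma 7 the sum is at least $-n'-O(\Gamma)=-n-O(\Gamma)$.

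*The sum of the $\ln X_j$.* Let $y_g$ be the average of $\ln(Bx)$ over group $g$, and let $y_{m+1}=0$. The $y_g$ are nonincreasing and lie in $[0,\lambda]$. On a cell, the logarithm of the average of $x$ exceeds the average of $\ln x$ by at most the variation of $\ln x$ there. Also $n_g\ln(w_g/n_g)\le w_g-n_g$. Therefore
$$\sum_j\ln X_j-\sum_i\ln x_i\le m+\sum_g(n_g-w_g)(y_g-\ln B-1).$$
By summation by parts and (B1), the right side is at most
$$O(\Gamma)+K\sum_g\frac{y_g-y_{g+1}}{\omega(t_g)} .$$
Lemma 2(c) and the continuity of $Y$ give $\omega(i)x_i\le Y(i-1)\le e^{4\lambda\omega(i)}$. Hence $y_g\le4\lambda\omega(t_g)+b$, where $b=\ln(2B\lambda)$. The last sum is thus at most
$$\lambda\int_0^\lambda\frac{4\,dy}{\max(4,\,y-b)}=O(\lambda\log n).$$
So $\sum\ln X_j\le\sum\ln x_i+O(\Gamma)$. Substituting both estimates in (vi) completes the proof. ∎

**Lemma 9** $H(W)\ge\Phi(B)-O(\Gamma)$.

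**Proof** We show that $H(\mathbf c,A,\pi\mid W)=O(\Gamma)$. Given $\mathbf c$ and the earlier columns, $e_j$ has mean $\Lambda_j-p_j$ in Case 1, and mean at most $\Lambda_j$ in Case 2. Comparison with a geometric law shows that a nonnegative integer variable of mean $\varepsilon$ has entropy at most $\varepsilon\ln z+\ln\frac z{z-1}$ for every $z>1$. Take $z=2$ and $z=n^2$. It follows that the conditional mean and the conditional entropy of $e_j$ are both $O(L_j)$.

Let $S$ consist of the numbers $n_g$ and the sets of cells chosen in Steps 2 and 4. Encode each set by its first and last cells and one bit for each cell between them. If $e\ge1$ cells are chosen, and at least half the cells of the group are available, the shortest span is at most $4e$. This is seen by dividing the available cells into consecutive runs of $e$.

By (v), at least half the cells are available in Step 4. The same is true in Step 2 unless $u_g>n_g/2$. In that event (iv) gives
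$$n_g/2<\sum_{j\in g}E\Lambda_j\le n_g/4+O\Big(\sum_{j\in g}EL_j\Big),$$
so the whole group has only $O(\sum_{j\in g}EL_j)$ cells. The expected length of the encoding is therefore $O(m\log n+\sum EL_j)$, and $H(S)=O(\Gamma)$.

From $W$ and $S$ we can undo Step 4. Every slot is then in its own group, so we recover $\mathbf c$. We then recover $\pi$, the seated slots and the ordered list of surplus slots. Column $j$ of $A$ is now determined by the earlier columns and $e_j$. By the chain rule, $H(A\mid W,S)=O(\sum EL_j)=O(\Gamma)$. ∎

### From Words to Packings

**Theorem 2** There is a $k_1=O(\log^2n)$, depending only on $n$, such that $\ln Z(B+k_1)\ge\Phi(B)-O(\Gamma)$.

**Proof** Give each slot a *limit*. A slot of a free bin has the ceiling of its original group as its limit. A slot of a tight bin has the size at the right end of the cell where it was placed in Step 1. The limits in each bin sum to at most 1.

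We claim that if $1\le j\le i-42K/\omega(i)$, then cell $j$ exists and the slot finally in it has limit at least $s_i$. Let $g$ be the group containing the point $i$. Then $j\le i-21\Delta_g\le N_g$, so cell $j$ exists and lies in some group $g'\le g$. Its slot comes from group $g'$, or from group $g'-1$, or is a slot of a free bin from group $g'+1$ in the same class. Its limit is therefore at least $s(t_{g'})$. This settles the case $g'<g$.

If $g'=g$, then $t_{g-1}-\Delta_g<j\le t_g-21\Delta_g$. So $g$ is long, and its surplus slots left in Step 4. A slot of a free bin, or a slot from group $g-1$, has limit at least every size in group $g$. The only other possibility is a seated slot. The right end of cell $j$ differs from $j$ by a convex combination of $t_{g-1}-N_{g-1}$ and $t_g-N_g$, so it is at most $j+\Delta_g\le i$. This proves the claim.

For $r=0,1,\dots,\lceil\log_2\lambda\rceil$, set aside the first $\lceil42K2^r\rceil$ pieces with $2^{-r}\le\omega(i)<2^{1-r}$, or all of them if there are fewer. This removes $O(K\lambda)$ pieces, of total size $O(K\log2\lambda)$. Pack them greedily, in one fixed way, into $k_1=O(\log^2n)$ new bins. Put the $j$th remaining piece in bin $W_j$. By the claim, the result is a packing.

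The packing determines all of $W$ except a final segment of $O(K\lambda)$ letters, which has entropy $O(K\lambda\log n)=O(\Gamma)$. The theorem follows from Lemma 9. ∎

## 5. The Algorithm

We first prove the matching upper bound.

**Theorem 3** For every integer $B_0\ge1$, $\ \ln Z(B_0)\le\Phi(B)-(B-B_0)\ln G+O(\Gamma)$.

**Proof** Assume $Z(B_0)>0$, and let $\sigma$ be a uniformly random packing into $B_0$ bins. Give the pieces independent uniform times $\tau_i\in[0,1]$, and reveal their bins in decreasing order of time. Let $r_\beta(\tau)$ be the room left in bin $\beta$ by the pieces with times greater than $\tau$. Put
$$q_{i\beta}(\tau)=x_i\,\frac{G_{r_\beta(\tau)-s_i}(\tau x)}{G_{r_\beta(\tau)}(\tau x)},\qquad Q_i=\sum_\beta q_{i\beta},\qquad q_i=q_{i\sigma(i)}(\tau_i).$$
At time $\tau_i$, the ratios $q_{i\beta}/Q_i$ form a distribution on the bins which depends only on what has been revealed. The chain rule and the nonnegativity of relative entropy give
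$$\ln Z(B_0)\le\sum_iE\,[\ln Q_i(\tau_i)-\ln q_i].$$

Follow $\ln G_{r_\beta(\tau)}(\tau x)$ as $\tau$ falls from 1 to 0. It starts at $\ln G$ and ends at 0. Between jumps its derivative with respect to $\tau$ is $\sum_iq_{i\beta}$. When piece $i$ enters the bin, it jumps by $\ln(q_i/x_i)$. Summing over the bins,
$$\sum_i\ln q_i=\sum_i\ln x_i-B_0\ln G+\sum_i\int_0^1Q_i .$$
The function $Q_i'=Q_i-q_{i\sigma(i)}$ does not depend on $\tau_i$. Hence $E\int_0^1Q_i\ge EQ_i'(\tau_i)$, and
$$\ln Z(B_0)\le B_0\ln G-\sum_i\ln x_i+\sum_iE\big[\ln(Q_i'(\tau_i)+q_i)-Q_i'(\tau_i)\big].$$

The bracket is at most $q_i-1$, and Lemma 2(a) gives $q_i\le(4/\tau_i)\int_{i-1}^ix/Y$. We use this bound when $\tau_i\ge1/n$. When $\tau_i<1/n$, we use instead the fact that the bracket is at most $\ln(1+q_i)\le\ln(1+G)\le\lambda$. The last sum is thus at most
$$-n+4\kappa\ln n+1+\lambda=-n+O(\Gamma).\qquad∎$$

We now drop the standing assumption on $B$.

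**Theorem 4** There is a constant $C_0$ such that, with $k=\lceil C_0\ln^2n\rceil$, every instance with $n$ sufficiently large satisfies
$$\Phi(B-k)\le\ln Z(B)\le\Phi(B+k)\qquad\text{for }B=1,\dots,2n .$$

**Proof** For the upper bound we may assume $Z(B)>0$, so that $B\ge LIN$. Apply Theorem 3 with the prices for $B+k$ bins. Since $\lambda\le7\ln G$, the term $k\ln G$ exceeds the error $O(\Gamma)$ when $C_0$ is large.

For the lower bound we may assume $B-k\ge LIN$, by Lemma 1. Use the prices for $B-k_1$ bins. Theorem 2 and (ii) give
$$\ln Z(B)\ge\Phi(B-k_1)-O(\Gamma)\ge\Phi(B-k)+(k-k_1)\ln G-O(\Gamma)\ge\Phi(B-k).\qquad∎$$

The algorithm receives an instance $I$ and a positive integer $B\le n$. It calls Theorem 1 of [11], by which a fractional packing of cost at most $LIN(I)+1$ can be found in deterministic polynomial time.

**ALGORITHM 1**

1. If $n$ is below a suitable constant, find $Z(B)$ by enumeration and stop.
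2. Compute a number $V$ with $LIN\le V\le LIN+1$. If $B<V-1$, output 0 and stop.
3. Use Theorem 1 of Section 3 to compute a number $F$ within 1 of $\Phi(B+k+3)$.
4. Output a power of 2 between $e^{F+1}$ and $e^{F+3}$.

**Theorem 5** ALGORITHM 1 runs in polynomial time, and its output satisfies
$$Z(B)\le COUNT(I,B)\le Z(B+2k+27).$$

**Proof** If it stops at Step 2, then $B<LIN$ and $Z(B)=0$. If it reaches Step 3, then $LIN+2\le B+k+3\le3n$, so Theorem 1 applies. By (ii) and Lemma 2(b), 24 more bins increase $\Phi$ by at least 4. Hence
$$\Phi(B+k)\le\ln COUNT(I,B)\le\Phi(B+k+3)+4\le\Phi(B+k+27).$$
Apply Theorem 4 at both ends. ∎

When there are bins to spare, the same output estimates $Z(B)$ itself.

**Corollary 1** If $B=OPT(I)+D\le n$ and $D\ge4k$, then
$$\ln Z(B)\le\ln COUNT(I,B)\le\big(1+O(\log^2n/D)\big)\ln Z(B).$$
In particular, for fixed $\delta>0$ and $D\ge\delta n$, the output is within a factor $\exp(O(\delta^{-1}\log^3n))$ of $Z(B)$.

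**Proof** Theorem 4 gives $\Phi(OPT(I)+k)\ge0$. By concavity,
$$\Phi(B+k+27)\le\frac{D+27}{D-2k}\,\Phi(B-k)\le\frac{D+27}{D-2k}\,\ln Z(B).$$
For the last statement use $\ln Z(B)\le n\ln n$. ∎

**Corollary 2** Let $U$ be the number of partitions of the pieces into sets of total size at most 1. Then
$$U\le\sum_{B=1}^n\frac{COUNT(I,B)}{B!}\le e^{O(\log^3n)}\,U .$$

**Proof** Let $U_j$ count the partitions with $j$ sets. Then $Z(B)/B!=\sum_{j\le B}U_j/(B-j)!$, which lies between $U_B$ and $U$. Put $k'=2k+27$. By Theorem 5, the $B$th term of the sum lies between $U_B$ and $(n+k')^{k'}U$. ∎

## 6. A Fractional Counting Algorithm

It remains to prove Theorem 1. The polynomial $G_1$ has too many terms to write down, and its degree can be exponential in the length of the input.

### Truncation

By (i) and Lemma 2(b), the optimal prices lie in the box $1/B\le x_i\le e^{n^2}$. Let $\tilde G$ be the part of $G_1$ in which every exponent is at most $n^5$.

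The inequality $G_1(2x)\le G_1(x)^2$ holds for all $x>0$. So if $\ln G_1(x)\le n^4$, Markov's inequality gives $\tilde G(x)\ge(1-2^{-n})G_1(x)$. If $\ln G_1(x)>n^4$, scaling $x$ down shows that $\ln\tilde G(x)\ge n^4-1$. At such a point of the box, the function
$$B\ln\tilde G(x)-\sum_i\ln x_i-n$$
is at least $n^4-n^3-n-1$, which exceeds $\Phi(B)$. The minimum of this function over the box is therefore within $1/4$ of $\Phi(B)$.

### Minimization

In the variables $\ln x_i$ this function is convex. The diameter of the box and the partial derivatives $Bx_i(\partial_i\tilde G)/\tilde G-1$ are bounded by polynomials in $n$. Projected gradient descent thus comes within $1/4$ of the minimum in polynomially many steps, provided the gradients have a sufficiently small inverse-polynomial error. So it suffices to evaluate $\tilde G$ and each $x_i\partial_i\tilde G$ within a factor $1+\varepsilon$, in time polynomial in the input length and $1/\varepsilon$.

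### The Knapsack Sums

Each of these quantities has the form
$$\sum_{s\cdot a\le1}\ \prod_i\gamma_i(a_i),\qquad 0\le a_i\le n^5,$$
where the nonnegative numbers $\gamma_i(a_i)$ may be taken to be rationals of polynomial length. We use the rounded dynamic programming of [8, 18].

Let $F_0(r)$ be 1 for $r\ge0$ and 0 for $r<0$. For $r\le1$, obtain $F_i(r)$ by rounding
$$\sum_{a=0}^{n^5}\gamma_i(a)\,F_{i-1}(r-as_i)$$
down to an integer power of $1+\varepsilon/2n$, leaving zero unchanged. Each $F_i$ is a nondecreasing step function. Its nonzero values have polynomially bounded logarithms, so it has polynomially many steps. Its breakpoints are found among those of $F_{i-1}$ translated by the numbers $as_i$, and they have polynomial length. Finally, $F_n(1)$ is within a factor $(1+\varepsilon/2n)^n\le1+\varepsilon$ of the required sum, for $0<\varepsilon\le 1$. This proves Theorem 1. ∎
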